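# Lexicographically Fair Learning for Rich Subgroups: Algorithms and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic minimax fairness (*lexifairness*) gives groups priority in order of how badly off they are. We determine the worst-case cost of learning it for an arbitrary, possibly infinite, family of overlapping groups. The existing approximate definitions are unsuitable here: one accepts every approximately minimax model, and another needs a sample size at least linear in the number of groups. We require instead that no group can gain $\alpha$ without harming another group and leaving that group worse off than itself. Suppose that every group has mass at least $\mu$, that the models and groups have total dimension $d$, and that the guarantee covers all groups within $\ell\alpha$ of the largest loss. We prove that the sample complexity is
$$d\cdot\exp\left(\Theta\left(\frac{\ell}{\alpha}\ln\Big(1+\frac1{\sqrt{\ell\mu}}\Big)\right)\right).$$
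The number of groups does not appear. When all groups are covered and have constant mass, the bound is $d\cdot\exp(\Theta(\alpha^{-3/2}))$. The upper bound holds for every model class, and for convex classes it is attained by a reduction to weighted loss minimization. Its proof uses the discrete Hilbert transform to bound the length of any sequence of lexicographic improvements. The matching lower bound holds for proper learning of binary classifiers.

## 1 Introduction

A fairness guarantee for a few broad groups can hide poor treatment of their intersections. For this reason much of the theory of fair learning concerns *rich* families of groups, such as all conjunctions of protected attributes [11, 14]. These families are exponentially large or infinite. The aim is a sample size governed by their VC dimension rather than their cardinality.

For minimax fairness [5, 18], uniform convergence meets this aim. But the larger the family, the less minimax fairness says. A single subgroup with noisy labels can determine the minimax value, and every other group may then be treated just as badly. Diana, Gill, Globus-Harris, Kearns, Roth and Sharifi-Malvajerdi [4] introduced lexifairness to protect the groups below the top, and gave intersectional fairness as a reason to seek a single lexifair model.

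Uniform convergence does not settle this problem. A lexicographic guarantee treats a tiny harm to a badly-off group very differently from no harm, and a sample cannot distinguish the two. We therefore need a model whose fairness holds with a margin. The natural way to get a margin is to give every group its own term in a potential function. The margin then shrinks polynomially with the number of groups, which can mean exponentially with their VC dimension.

We show that the margin need not depend on the number of groups at all. The reason is that all of the groups are large subsets of one population.

### 1.1 Our Contributions

We begin with the definition. The approximate definitions stated in [4] accept every approximately minimax model (Claim 1). The stronger definition of Henzinger, Peale, Reingold and Shen [12] compares groups by rank, and we show that it requires $\Omega(K)$ samples for $K$ groups of constant mass (Claim 2). We therefore relax a classical description of lexifairness that has no ranks in it. A group has an *objection* to a model if some alternative helps it by $\alpha$, and every group harmed by the change ends up no worse off than the objector. A model is $(\ell,\alpha)$-*subgroup lexifair* if no group within $\ell\alpha$ of the largest loss has an objection.

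Our main result gives the sample complexity of this guarantee. For $1\le\ell\le1/\alpha$, write
$$\Lambda=\frac{\ell}{\alpha}\ln\Big(1+\frac1{\sqrt{\ell\mu}}\Big).$$
For every model class and group class, $(d+\ln(1/\delta))\,e^{O(\Lambda)}$ samples suffice with probability $1-\delta$ (Corollary 1). For all $\alpha\le1/64$, $\mu\le1/16$ and $d$ at least a constant multiple of $\Lambda$, there are classes that require $\Omega(d)\cdot e^{\Omega(\Lambda)}$ samples (Theorem 9). The exponent is thus determined up to an absolute constant, jointly in $\ell$, $\alpha$ and $\mu$.

| Groups that may object | Minimum mass | Sample complexity |
|---|---|---|
| Within $O(\alpha)$ of the largest loss | $\mu\le1/16$ | $d\,(1/\mu)^{\Theta(1/\alpha)}$ |
| All | constant | $d\,\exp(\Theta(\alpha^{-3/2}))$ |
| All | $\mu\le\alpha^2$ | $d\,(1/\mu)^{\Theta(1/\alpha^2)}$ |

The algorithm grants objections, with a little slack, until none remains. The main work is to prove that it stops. Theorem 5 bounds the length of every sequence of objections, with no assumption on the complexity of the models or the groups. For convex regression and randomized classification, each step reduces to ordinary weighted loss minimization (Theorem 7).

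The same methods give the cost of avoiding *leveling down*, that is, of finding a nearly minimax model in which no group's loss is needlessly high. This already takes $d\,(1/\mu)^{\Theta(1/\alpha)}$ samples (Corollary 2).

Our matching lower bound uses a class of deterministic classifiers. For classes closed under randomization, the upper bound still applies, and we prove a lower bound of $d\,(1/(\alpha\mu))^{\Omega(\ell)}$ (Theorem 10). Exponential dependence on $\ell$ is therefore necessary there too, but we do not determine the optimal exponent for that special case.

### 1.2 Related Work

The closest works are [4] and [12]. Henzinger et al. observe that a version of their definition with a margin survives noise, but that it may have no solutions. Our generalization argument follows their observation. What is new is that a margin independent of the number of groups is always available, together with its optimal size. Hartman et al. [10] extend the rank-based definition to multiplicative errors. Abernethy, Schapire and Syed [1] obtain it by minimizing an exponential loss, to an accuracy of about $K^{-1/\alpha}$. Súkeník and Lampert [23] show that empirically Pareto optimal models can be far from Pareto optimal. All of these works concern finitely many objectives.

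Describing lexicographic optimality through objections is classical. It underlies max-min fairness in networks [3] and the treatment of the nucleolus in [20]. Procedures that repeatedly accept a group together with a better model for it appear in [9, 25].

Multi-group learning [19, 21, 25] handles rich families with polynomially many samples. It does so by leaving the model class, typically combining models according to group membership. Like [4], we require one model from the given class, which may for example be a class that never consults protected attributes.

We borrow two technical ideas. The use of the Hilbert matrix to control triangular patterns goes back to Kwapień and Pełczyński [15], and the corresponding logarithmic margin of threshold functions was computed by Forster et al. [7]. Lemma 2 is an $L^p$ version of that argument. The digit-by-digit expansion of a comparison in Lemma 4 is also standard. Our contribution in both directions is to show how many such patterns, at different levels of priority, fit into one population.

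## 2 Model and Definitions

Let $\mathcal P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\mathcal G$ be a family of subsets of $\mathcal Z$, called groups, each of mass at least $\mu$. Let $\mathcal H$ be a model class with loss $L:\mathcal H\times\mathcal Z\to[0,1]$. We write $\mathbb E_g$ for expectation conditioned on $z\in g$, and put
$$L_g(h)=\mathbb E_g\,L(h,z),\qquad M(h)=\sup_{g\in\mathcal G}L_g(h).$$
The corresponding quantities on an i.i.d. sample $S$ of size $n$ are $\hat L_g$ and $\hat M$. A learner knows $\mathcal H$ and $\mathcal G$, sees $S$, and outputs a member of $\mathcal H$. We make the usual measurability assumptions.

The *total dimension* $d\ge1$ is an upper bound on the VC dimension of $\mathcal G$ plus the pseudo-dimension of $\{L(h,\cdot):h\in\mathcal H\}$. For binary classifiers with zero-one loss, the second term is the VC dimension of $\mathcal H$. For the class $\Delta\mathcal H$ of randomized classifiers, losses are expected losses and $d$ is computed from $\mathcal H$.

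Throughout, $1\le\ell\le1/\alpha$. Bernoulli's inequality gives $\Lambda\ge\alpha^{-1}\ln(1+\mu^{-1/2})$, so
$$\ell\le\frac1\alpha\le\frac{\Lambda}{\ln2},\qquad \frac1\mu\le e^{2\Lambda}.\tag{1}$$

**Definition 1 (Exact Lexifairness [4]).** For finite $\mathcal G$, a model is *exactly lexifair* if its vector of group losses, sorted in decreasing order, is lexicographically smallest over $\mathcal H$.

### 2.1 Approximate Lexifairness: Ranks and Objections

#### 2.1.1 The Challenge of Many Groups

The generalization bounds of [4] are logarithmic in the number of groups, so we first explain why they do not answer our question.

Let $\phi_j(h)$ be either the $j$th largest group loss or the sum of the $j$ largest. These choices give Definitions 3 and 4 of [4]. Given functions $\epsilon_j:\mathcal H\to\mathbb R$ bounded above by $\alpha$, put $\mathcal H_0=\mathcal H$ and
$$\mathcal H_j=\Big\{h\in\mathcal H_{j-1}:\ \phi_j(h)\le\min_{\mathcal H_{j-1}}\phi_j+\epsilon_j(h)\Big\}.$$
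A model $h$ is accepted if, for some such functions, $\phi_j(h)\le\min_{\mathcal H_{j-1}}\phi_j+\epsilon_j(h)+\alpha$ at every level $j$ under consideration.

**Claim 1.** *For $\alpha>0$, every $h$ with $M(h)\le\min M+\alpha$ is accepted, for any number of levels.*

*Proof.* Take $\epsilon_1(h)=\alpha$ and $\epsilon_1(h')=-\alpha$ for $h'\ne h$, and take $\epsilon_j=0$ for $j>1$. Then $\mathcal H_j=\{h\}$ for all $j\ge1$. ∎

Henzinger et al. [12] study the version with constant nonnegative slacks, and show that for ranked losses it is equivalent to the following.

**Definition 2 (A Rank-Based Definition [12]).** A model $h$ is $\alpha$-*tradeoff lexifair* if, whenever the $j$th largest loss of some $h'$ is below that of $h$ by more than $\alpha$, there is an $i<j$ for which the $i$th largest loss of $h'$ exceeds that of $h$.

This definition constrains every level. However, it is sensitive to how many groups share a loss, and that makes it expensive.

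**Claim 2.** *Let $\alpha\le1/32$. For all large $K$ there are classification problems with at most $K$ groups, $\mu=1/8$ and $d=O(\log K)$ on which finding an $\alpha$-tradeoff lexifair model with probability $3/4$ requires $\Omega(K)$ samples.*

The proof is in Appendix A.

#### 2.1.2 A Definition Without Ranks

**Definition 3 (Objections).** Let $a>0$ and $\eta\ge0$. A pair $(g,h')\in\mathcal G\times\mathcal H$ is an $(a,\eta)$-*objection* to $h$ if, with *threshold* $t=L_g(h)-a$,
$$L_g(h')\le t+\eta\qquad\text{and}\qquad L_{g'}(h')\le\max\{L_{g'}(h),t\}+\eta\quad\text{for all }g'\in\mathcal G.$$
An $a$-*objection* is an $(a,0)$-objection.

**Definition 4 (Subgroup Lexifairness).** A model $h$ is $(\ell,\alpha)$-*subgroup lexifair* if no group with $L_g(h)\ge M(h)-\ell\alpha$ has an $\alpha$-objection to $h$.

Here $\ell$ counts tiers of width $\alpha$, whereas in [4] it counts ranks. When $\ell=1/\alpha$, every group may object. The definition applies to infinite families, and listing a group twice does not change it. It also retains the purpose of lexifairness.

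**Claim 3.**

1. *An $(\ell,\alpha)$-subgroup lexifair model $h$ has $M(h)\le\inf M+\alpha$. If $\ell=1/\alpha$, then no model is at least as good as $h$ for every group and better by $\alpha$ for one.*
2. *Let $\mathcal G$ be finite. An exactly lexifair model has no $\alpha$-objection for any $\alpha>0$. If $\mathcal H$ and the loss are convex, the converse also holds.*

The second part is the classical equivalence mentioned in Section 1.2. Both parts are proved in Appendix A.

## 3 Analytic and Learning-Theoretic Preliminaries

We use three known results. The first bounds the discrete Hilbert transform. Boundedness is due to Riesz and Titchmarsh, and the sharp constant to Bañuelos and Kwaśnicki.

**Theorem 1 (Discrete Hilbert Transform [2]).** *For $p\ge2$ and every finitely supported real sequence $(A_k)_{k\in\mathbb Z}$,*
$$\Big(\sum_{i}\Big|\sum_{k\ne i}\frac{A_k}{i-k}\Big|^p\Big)^{1/p}\le\pi\cot\Big(\frac{\pi}{2p}\Big)\|A\|_p\le2p\,\|A\|_p .$$

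**Theorem 2 (Uniform Convergence [16, 24]).** *For a class of $[0,1]$-valued functions of pseudo-dimension $d$, a sample of size $O((d+\ln(1/\delta))/\nu^2)$ estimates all expectations within $\nu$, with probability at least $1-\delta$.*

**Theorem 3 (No-Regret Dynamics [8]).** *Let $u_1,\dots,u_K$ be convex functions from a convex set to $[-2,2]$. Suppose one player runs multiplicative weights over $[K]$, and the other responds by minimizing the weighted sum of the $u_k$. After $O(\ln(2K)/\nu^2)$ rounds, the average response $\bar h$ satisfies $\max_k u_k(\bar h)\le\inf_h\max_k u_k(h)+\nu$.*

## 4 Finding Subgroup Lexifair Models

The goal of this section is the following statement, which Theorems 5 and 6 make precise.

**Theorem 4 (Informal).** *Start from a nearly minimax model and repeatedly grant objections by groups in the top $\ell$ tiers. The process stops within $e^{O(\Lambda)}$ steps, even if every step is allowed a sufficiently small slack $e^{-O(\Lambda)}$.*

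### 4.1 From Objections to Separated Trees

An objection with a high threshold may undo the gains made at lower thresholds. Between two such objections, the lower gains persist. A sequence of objections therefore behaves like a counter with one digit for each tier, and we record it as a tree.

**Definition 5 (Separated Trees).** Consider a rooted ordered tree whose leaves are all at depth $m$ and are labeled by functions $\mathcal Z\to[0,1]$. It is $\beta$-*separated* if the following holds at every node with children $v_1,\dots,v_q$. For each $i<q$ there is a set $g$ of mass at least $\mu$ such that $\mathbb E_g(f-f')\ge\beta$ for all leaves $f$ below $v_1,\dots,v_i$ and all leaves $f'$ below $v_{i+1},\dots,v_q$.

Call $h_0,\dots,h_T$ an $(a,m)$-*chain* if, for some $\eta$ with $T\eta\le a/4$, each $h_s$ belongs to an $(a,\eta)$-objection $(g_s,h_s)$ to $h_{s-1}$, and all the thresholds lie in an interval of length $ma/4$. Here $m$ is a positive integer.

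**Lemma 1.** *The loss functions of an $(a,m)$-chain are the leaves of an $(a/2)$-separated tree of height $m$.*

### 4.2 One Level of the Tree

A node can have many children only if they vary substantially across the population.

**Lemma 2.** *Let $F_1,\dots,F_q:\mathcal Z\to[0,1]$ have average $\bar F$, and let $V=\frac1q\sum_i\mathbb E(F_i-\bar F)^2$. Suppose that for each $i<q$ there is a set $g_i$ of mass at least $\mu$ with $\mathbb E_{g_i}(F_j-F_k)\ge\beta$ whenever $j\le i<k$. Then for every $p\ge2$,*
$$\ln q\le\ln3+\frac{7p}{\beta}\Big(\frac V\mu\Big)^{1/p}.$$

The group $g_i$ sees a jump at position $i$, and the Hilbert transform of a jump has logarithmic height. So at a constant fraction of the positions, the transform of $(F_k)$ has mean of order at least $\beta\ln q$ on a set of mass at least $\mu$. Theorem 1 limits how large this mean can be.

### 4.3 Sharing Variance Between Levels

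Applying Lemma 2 with $V\le1$ at each level would give an exponent of order $\alpha^{-2}$ for constant $\mu$. But variances add along the tree, and their total is at most one. A typical level has variance only $1/m$, which is the source of the exponent $3/2$.

**Lemma 3.** *A $\beta$-separated tree of height $m$ with $N$ leaves satisfies*
$$\ln N\le3m+\frac{84m}{\beta}\ln\Big(1+\frac1{\sqrt{m\mu}}\Big).$$

The three lemmas are proved in Appendix B. Lemmas 1 and 3 immediately give our main structural result.

**Theorem 5 (Chains of Objections Are Short).** *For any distribution, any model class and any family of groups of mass at least $\mu$, every $(a,m)$-chain $h_0,\dots,h_T$ satisfies*
$$\ln(T+1)\le3m+\frac{168m}{a}\ln\Big(1+\frac1{\sqrt{m\mu}}\Big).$$

### 4.4 The Algorithm

> **Algorithm 1: Finding a Subgroup Lexifair Model**
>
> **Input:** a sample $S$ and parameters $\ell,\alpha,\mu$. All objections below are evaluated on $S$.
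>
> 1. Set $T^\star=\lceil e^{7500\Lambda}\rceil$ and $\eta=\alpha/(8T^\star)$.
> 2. Choose $h$ with $\hat M(h)\le\inf\hat M+\alpha/2$.
> 3. Call $g$ *eligible* if $\hat L_g(h)\ge\hat M(h)-(\ell+1)\alpha$. Do one of the following:
>    - Find an $(\alpha/2,\eta)$-objection $(g,h')$ with $g$ eligible. Replace $h$ by $h'$ and repeat step 3.
>    - Certify that no eligible group has an $(\alpha/2,\eta/2)$-objection. Output $h$.

At least one option in step 3 is always available. The gap between $\eta/2$ and $\eta$ leaves room for approximate optimization. We have not optimized the constants.

**Theorem 6 (Termination).** *If every group has empirical mass at least $\mu/2$, then Algorithm 1 makes fewer than $T^\star$ replacements.*

The proof, in Appendix B, shows that the thresholds stay in an interval of length $O(\ell\alpha)$ and then applies Theorem 5.

## 5 Finding Subgroup Lexifair Regression and Classification Models

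The algorithms of [4] treat convex losses on a convex class. This covers convex regression as well as randomized classification. In the same setting, Algorithm 1 needs only an oracle that minimizes a nonnegatively weighted sum of losses on $S$. For randomized classifiers, this is a cost-sensitive classification oracle for the base class.

**Theorem 7 (Oracle Implementation).** *Suppose that $\mathcal H$ and the loss are convex, and that every group has empirical mass at least $\mu/2$. Let $K$ be the number of distinct subsets of $S$ induced by $\mathcal G$. Then Algorithm 1 can be implemented with $K\ln(2K)\,e^{O(\Lambda)}$ oracle calls.*

*Proof.* Identify groups that agree on $S$. For an eligible $g$, put $t=\hat L_g(h)-\alpha/2$. Set $c_g=t$, and set $c_{g'}=\max\{\hat L_{g'}(h),t\}$ for $g'\ne g$. The pair $(g,h')$ is an $(\alpha/2,\nu)$-objection exactly when
$$\max_{g'}\big(\hat L_{g'}(h')-c_{g'}\big)\le\nu .$$
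Theorem 3 minimizes the left side within $\eta/2$, using $O(\ln(2K)/\eta^2)$ calls. If the value found is at most $\eta$, we have an objection. Otherwise $g$ has no $(\alpha/2,\eta/2)$-objection. Doing this for every eligible group implements step 3, which runs at most $T^\star$ times. Step 2 is one more application of Theorem 3. The bound follows from (1). ∎

At the sample size of the next section, $e^{O(\Lambda)}$ is polynomial in $n$. The number of calls is then polynomial in $n$ and $K$, and $K\le(n+1)^d$ by Sauer's lemma.

## 6 Generalization

We now show that the certificate produced by Algorithm 1 transfers from the sample to the distribution.

**Theorem 8 (Generalization for Subgroup Lexifairness).** *Let $0<\eta\le\alpha$, and suppose that $|\hat L_g(h')-L_g(h')|\le\eta/4$ for all $g$ and $h'$. If no eligible group has an $(\alpha/2,\eta/2)$-objection to $h$ on $S$, then $h$ is $(\ell,\alpha)$-subgroup lexifair on $\mathcal P$.*

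*Proof.* Put $\varepsilon=\eta/4\le\alpha/4$. Suppose that $(g,h')$ is an $\alpha$-objection on $\mathcal P$, with threshold $t$, and that $L_g(h)\ge M(h)-\ell\alpha$. Then $\hat L_g(h)\ge\hat M(h)-\ell\alpha-2\varepsilon$, so $g$ is eligible. Its empirical threshold satisfies
$$\hat t=\hat L_g(h)-\alpha/2\ge t+\alpha/2-\varepsilon\ge t+\varepsilon .$$
Hence $\hat L_g(h')\le t+\varepsilon\le\hat t$. For every $g'$ we also have
$$\hat L_{g'}(h')\le\max\{L_{g'}(h),t\}+\varepsilon\le\max\{\hat L_{g'}(h),\hat t\}+2\varepsilon .$$
Thus $(g,h')$ is an $(\alpha/2,\eta/2)$-objection on $S$, a contradiction. ∎

**Corollary 1 (Sample Complexity Upper Bound).** *For any $\mathcal H$ and $\mathcal G$ of total dimension $d$, Algorithm 1 outputs an $(\ell,\alpha)$-subgroup lexifair model with probability at least $1-\delta$, given*
$$n=O\Big(\frac{d+\ln(1/\delta)}{\mu^2\eta^2}\Big)=\big(d+\ln(1/\delta)\big)\,e^{O(\Lambda)}$$
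*samples.*

*Proof.* The functions $\mathbf 1_g$ and $L(h,\cdot)\mathbf 1_g$ form a class of pseudo-dimension $O(d)$, by the standard bound for intersections of two VC classes. Theorem 2 estimates all their expectations within $\nu=\mu\eta/8$. These estimates extend to randomized classifiers by linearity.

On this event every group has empirical mass at least $\mu/2$, so the algorithm halts by Theorem 6. Write $L_g(h)=A/Q$ with $Q=\mathcal P(g)$, and $\hat L_g(h)=\hat A/\hat Q$. Then
$$\Big|\frac{\hat A}{\hat Q}-\frac AQ\Big|\le\frac{|\hat A-A|}{Q}+\frac{\hat A}{\hat Q}\cdot\frac{|Q-\hat Q|}{Q}\le\frac{2\nu}{\mu}=\frac\eta4 .$$
Theorem 8 gives the guarantee, and (1) gives the second expression for $n$. ∎

Theorem 8 does not involve the number of replacements. One may therefore run the algorithm with any larger slack $\eta\le\alpha$ that the available data supports. If it halts, its output is subgroup lexifair. The worst-case sample size is needed only to guarantee that it halts.

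## 7 Lower Bounds

**Theorem 9 (Sample Complexity Lower Bound).** *There are absolute constants $c,C>0$ for which the following holds. Let $\alpha\le1/64$, $\mu\le1/16$, $1\le\ell\le1/\alpha$ and $d\ge C\Lambda$. There are a finite class $\mathcal H$ of binary classifiers and a finite family $\mathcal G$, of total dimension at most $d$, and a family of distributions giving every group mass at least $\mu$, with this property. Any learner that finds an $(\ell,\alpha)$-subgroup lexifair model with probability at least $3/4$ on each distribution uses at least $\frac d2e^{c\Lambda}$ samples.*

We construct a chain as long as Theorem 5 allows, up to the constant in the exponent. The first ingredient stores many counters in one classifier. Counters can be placed in separate regions of the population, or combined within a region by a majority vote. These two options correspond to large $p$ and to $p=2$ in Lemma 2.

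**Lemma 4 (Counters).** *Let $R,k\ge1$ and $B\ge2$ be integers, let $r$ be a positive odd integer, and let $0<a\le1/(8k\sqrt r)$. Put $N=B^k$. Take at most $Rr$ counters, where counter $j$ has a value $y_j\in\{0,\dots,N-1\}$ and a fixed offset $\tau_j\in[3/8,5/8]$. There is a probability space with an event $E_y$ for each vector $y$ of values, and sets $g_{j,x}$ of mass $1/(4RB)$ for $1\le x\le N-1$, such that*
$$\Pr[E_y\mid g_{j,x}]=\tau_j+a\cdot\mathbf 1[y_j<x].$$

The second ingredient adds a worst-off group $g_0$ that pays a small cost for each step along the chain. Its loss also includes an ordinary estimation error, which we call *waste*.

**Lemma 5 (Costs and Waste).** *Take a probability space with a family of groups and finitely many events $E_y$. Take costs $c(y)\in[0,1/8]$, a number $0<\theta\le1/64$ and an integer $D\ge1$. There are classifiers $h_{y,\omega}$ and distributions $\mathcal P_{\omega^\star}$, for $\omega,\omega^\star\in\{0,1\}^D$, with the following properties.*

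1. *Each original group $g$ has half its original mass, and $L_g(h_{y,\omega})=\Pr[E_y\mid g]$.*
2. *A new group $g_0$ of mass $1/2$ has*
$$L_{g_0}(h_{y,\omega})=\tfrac12+c(y)+4\theta\operatorname{dist}(\omega,\omega^\star),$$
*where $\operatorname{dist}$ is normalized Hamming distance. The last term is the waste. The waste of a randomized classifier is its expected waste.*
3. *For every learner using at most $D/(2000\theta^2)$ samples, there is an $\omega^\star$ for which its output, deterministic or randomized, has waste at least $\theta$ with probability greater than $1/4$.*

If the learner's waste covers the cost of one step, then the next step can be taken without harming $g_0$, and some group objects. If the learner chooses the end of the chain, then $g_0$ objects. So the learner must reduce its estimation error below the cost of a single step. Appendix C gives the details.

With only one counter, every step along the chain is a Pareto improvement. This gives the cost of ruling out leveling down.

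**Corollary 2 (Leveling Down).** *Consider the task of finding, with probability at least $3/4$, a model $h$ with $M(h)<\inf M+\alpha$ such that no model is at least as good for every group and better by $\alpha$ for one. For $\alpha\le1/64$, $\mu\le1/16$ and $d\ge C\alpha^{-1}\ln(1/\mu)$, its worst-case sample complexity is $\Theta(d)\cdot(1/\mu)^{\Theta(1/\alpha)}$.*

Finally, randomization does not remove the exponential dependence on the number of tiers.

**Theorem 10 (Randomized Classifiers).** *Let $\alpha\le1/64$, $\mu\le1/16$, $2\le\ell\le1/\alpha$ and $d\ge1/(\alpha^2\mu)$. There are problems of total dimension at most $d$ on which finding an $(\ell,\alpha)$-subgroup lexifair model for the class $\Delta\mathcal H$, with probability at least $3/4$, requires $d\,(1/(\alpha\mu))^{\Omega(\ell)}$ samples.*

## A Proofs from Section 2

*Proof of Claim 2.* Let $T\ge4$ be the largest integer with $1+T(T+1)/2\le K$. Take independent fair bits $\xi_0,\dots,\xi_T$ and $\zeta_0,\dots,\zeta_T$. Define
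$$g_{s,i}=\{\xi_s=1,\ \zeta_i=1\}\quad(1\le i\le s\le T),\qquad E_s=\{\xi_s=0,\ \zeta_0=1\}\quad(0\le s\le T).$$
The event $E_s$ has conditional probability $0$ on exactly $s$ groups, and $1/4$ on the others. Apply Lemma 5 with $D=1$, $\theta=2\alpha/T$ and $c(s)=s\theta$. All groups have mass at least $1/8$, the total dimension is $O(\log K)$, and $g_0$ always has the largest loss.

Suppose that $h_{s,\omega}$ has waste at least $\theta$. If $s=T$, then $h_{0,\omega^\star}$ lowers the largest loss by more than $\alpha$. If $s<T$, then $h_{s+1,\omega^\star}$ raises no entry of the sorted loss vector and lowers one entry by $1/4$. In both cases Definition 2 fails. By Lemma 5, a learner needs more than $1/(2000\theta^2)=\Omega(K)$ samples. ∎

*Proof of Claim 3.* Suppose that $M(h')<M(h)-\alpha$. Choose $g$ with $L_g(h)\ge\max\{M(h')+\alpha,\ M(h)-\alpha\}$. This group may object, and $(g,h')$ is an $\alpha$-objection because its threshold is at least $M(h')$. The rest of part 1 is immediate from Definition 3.

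For part 2 (see also [17]), let $u\ne v$ be the loss vectors of $h$ and $h'$. Let $I$ be the set of coordinates on which they differ, and let $x=\max_{k\in I}u_k$. Coordinates outside $I$ do not affect the lexicographic comparison of the sorted vectors.

Suppose that $(g,h')$ is an $\alpha$-objection with threshold $t$. Then $t<u_g\le x$. Every $k\in I$ has either $v_k<u_k\le x$ or $v_k\le t<x$. So $v$ is lexicographically better than $u$, and $h$ is not exactly lexifair.

Conversely, suppose that $v$ is lexicographically better than $u$. Then $v_k\le x$ on $I$. Hence any $g\in I$ with $u_g=x$ has $v_g<x$, and every $k$ with $v_k>u_k$ has $u_k<x$. Put $h_\lambda=(1-\lambda)h+\lambda h'$ and $\alpha=\lambda(x-v_g)$. By convexity, $L_g(h_\lambda)\le x-\alpha$, and no group with $v_k\le u_k$ is harmed. For small $\lambda>0$, each remaining group has loss at most $u_k+\lambda\le x-\alpha$. So $(g,h_\lambda)$ is an $\alpha$-objection. ∎

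## B Proofs from Section 4

*Proof of Lemma 1.* Split the interval containing the thresholds into $m$ bands of width $a/4$, numbered from the bottom. Let $\tau_b$ be the top of band $b$. Step $s$ belongs to the band containing its threshold $t_s$.

A node of height $b$ is a maximal interval of indices in $\{0,\dots,T\}$ such that all steps between its models belong to bands at most $b$. The nodes of height $0$ are singletons, and the only node of height $m$ is the whole sequence. Consecutive children of a node of height $b$ are separated by a step in band $b$.

Fix such a step $s$, and indices $i<s\le j$ in the node. Write $x_k=L_{g_s}(h_k)$. Every step inside the node has threshold at most $\tau_b$, so it increases $\max\{x_k,\tau_b\}$ by at most $\eta$. Since $x_s\le t_s+\eta$, we get
$$x_j\le\tau_b+(j-s+1)\eta .$$
Since $x_{s-1}=t_s+a\ge\tau_b+3a/4$, we also get
$$\max\{x_i,\tau_b\}\ge\tau_b+3a/4-(s-1-i)\eta .$$
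The right side exceeds $\tau_b$, so the maximum equals $x_i$. Therefore $x_i-x_j\ge3a/4-(j-i)\eta\ge a/2$, and $g_s$ is the required set. ∎

*Proof of Lemma 2.* We may assume $q>3$. Put $J=\lfloor q/3\rfloor$ and $I=\{J+1,\dots,q-J\}$. Then $|I|\ge q/3$ and $J+1\ge q/3$. For $i\in I$, define
$$U_i=\sum_{j=1}^J\frac{F_{i-j}-F_{i+j}}{j}.$$
The hypothesis gives $\mathbb E_{g_i}U_i\ge\beta\ln(J+1)\ge\beta\ln(q/3)$. By Jensen's inequality on $g_i$,
$$\mathbb E|U_i|^p\ge\mu\,\big(\beta\ln(q/3)\big)^p.\tag{2}$$

Now fix $z\in\mathcal Z$. Let $A_k=F_k(z)-\bar F(z)$ for $k\in[q]$, and let $A_k=0$ otherwise. Then
$$U_i(z)=\sum_{k\ne i}\frac{A_k}{i-k}-\sum_{|i-k|>J}\frac{A_k}{i-k}.$$
The second sum has absolute value at most $(3/q)\|A\|_1\le3q^{-1/p}\|A\|_p$. Theorem 1 and the triangle inequality give
$$\sum_{i\in I}|U_i(z)|^p\le(2p+3)^p\sum_k|A_k|^p\le(2p+3)^p\sum_kA_k^2,$$
where the last step uses $|A_k|\le1$. Taking expectations and using (2),
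$$\frac q3\,\mu\,\big(\beta\ln(q/3)\big)^p\le(2p+3)^p\,qV.$$
The lemma follows because $(2p+3)3^{1/p}\le7p$ for $p\ge2$. ∎

*Proof of Lemma 3.* Fix $p\ge2$. For a distribution $\pi$ over leaves with mean function $\bar f$, write $\operatorname{Var}(\pi)=\mathbb E_{f\sim\pi}\mathbb E_z(f-\bar f)^2$. We prove by induction on $k$ that every node of height $k$ with $N$ leaves has a distribution $\pi$ on those leaves satisfying
$$\ln N\le k\ln18+\frac{14p}{\beta}\,k^{1-1/p}\Big(\frac{\operatorname{Var}(\pi)}{\mu}\Big)^{1/p}.\tag{3}$$
The case $k=0$ is trivial.

For $k\ge1$, let $N_1\ge N_2\ge\cdots$ be the leaf counts of the children. Since $\sum_q q^{-2}<2$, some $q$ has $N_q\ge N/(2q^2)$. Keep the $q$ largest children, in their original order. Let $\pi_1,\dots,\pi_q$ be their distributions from the inductive hypothesis, with means $F_1,\dots,F_q$. Let $\pi$ be the uniform mixture of the $\pi_i$.

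Separation is preserved by discarding children and by averaging leaves, so Lemma 2 applies to the $F_i$. Let $V$ be as in that lemma, and let $V_0=\min_i\operatorname{Var}(\pi_i)$. The law of total variance gives $V+V_0\le\operatorname{Var}(\pi)$. The child attaining $V_0$ has at least $N_q$ leaves. Hence
$$\ln N\le\ln2+2\ln q+\ln N_q\le k\ln18+\frac{14p}{\beta\mu^{1/p}}\Big(V^{1/p}+(k-1)^{1-1/p}V_0^{1/p}\Big).$$
By Hölder's inequality, the bracket is at most $k^{1-1/p}(V+V_0)^{1/p}$. This proves (3).

At the root, use $\operatorname{Var}(\pi)\le1$ and $\ln18<3$. With $x=1/(m\mu)$, we obtain
$$\ln N\le3m+\frac{14m}{\beta}\,p\,x^{1/p}.$$
Take $p=2$ if $x\le e^2$, and $p=\ln x$ otherwise. Then $p\,x^{1/p}$ equals $2\sqrt x$ or $2e\ln\sqrt x$ respectively. In both cases it is at most $6\ln(1+\sqrt x)$. ∎

*Proof of Theorem 6.* Suppose that the algorithm makes $T^\star$ replacements, and consider the first $T^\star$ of them. Put $a=\alpha/2$, so that $T^\star\eta=a/4$. Let $\mathrm{OPT}=\inf\hat M$.

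Each replacement increases $\hat M$ by at most $\eta$, so $\hat M$ stays in $[\mathrm{OPT},\ \mathrm{OPT}+5\alpha/8]$. By eligibility, every threshold lies in
$$\big[\mathrm{OPT}-(\ell+\tfrac32)\alpha,\ \ \mathrm{OPT}+\tfrac18\alpha\big],$$
an interval of length $(8\ell+13)a/4$. The models therefore form an $(a,m)$-chain for the empirical distribution, with $m=\lceil8\ell+13\rceil\le22\ell$.

Apply Theorem 5 with minimum mass $\mu/2$. Since $m\mu/2\ge\ell\mu$, it gives
$$\ln(T^\star+1)\le66\ell+7392\Lambda<7500\Lambda,$$
where the last step uses (1). This contradicts the choice of $T^\star$. ∎

## C Proofs from Section 7

*Proof of Lemma 4.* Write numbers in $\{0,\dots,N-1\}$ with $k$ digits in base $B$, most significant first. Let $v_{<i}$ denote the first $i-1$ digits of $v$.

*One counter.* A *seed* consists of three independent uniform objects: a position $i\in[k]$, a digit $e\in\{0,\dots,B-1\}$, and a table $\sigma$. The table assigns independent uniform signs to all digit strings of length less than $k$ and to an extra symbol $\bot$. Define
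$$\xi_v=\begin{cases}\sigma(v_{<i})&\text{if }v_i<e,\\ \sigma(\bot)&\text{otherwise,}\end{cases}\qquad A_x=\{e=x_i,\ \sigma(x_{<i})=1\}.$$
Each $\xi_v$ is a uniform sign. The event $A_x$ has probability $1/(2B)$ and is independent of $i$. Given $A_x$ and $i$, the mean of $\xi_v$ is $1$ if $v_{<i}=x_{<i}$ and $v_i<x_i$, and is $0$ otherwise. Exactly one position meets this condition when $v<x$, and none does when $v\ge x$. Hence
$$\mathbb E[\xi_v\mid A_x]=\frac1k\,\mathbf 1[v<x].\tag{4}$$

*Many counters.* A point of the space consists of a uniform region in $[R]$, a list of $r$ seeds, and two uniform numbers $w,u\in[0,1]$, all independent. Assign the counters to distinct pairs in $[R]\times[r]$, and give unassigned pairs the value $0$.

At a given point, evaluate each of the $r$ counters of its region on the corresponding seed, and let $F_y$ be the majority of the resulting signs. Let $\iota$ be the probability that $r-1$ independent uniform signs sum to zero. This is the influence of a coordinate on majority [13], and the standard central binomial estimate gives $\iota\ge1/(2\sqrt r)$. Thus $\kappa=4ka/\iota\le1$. Define
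$$E_y=\Big\{u<\frac w2+\frac{1+\kappa F_y}{4}\Big\}.$$
The right side of the inequality lies in $[0,1]$.

Let $g_{j,x}$ be the event that the region is that of counter $j$, that the seed of counter $j$ lies in $A_x$, and that $w\in[2\tau_j-\frac34,\ 2\tau_j-\frac14]$. Its mass is $1/(4RB)$. Conditioned on it, $w/2$ has mean $\tau_j-\frac14$. The other $r-1$ signs remain uniform and independent of each other and of the seed of counter $j$. So by (4), $F_y$ has conditional mean $(\iota/k)\mathbf 1[y_j<x]$. Substituting gives $\Pr[E_y\mid g_{j,x}]=\tau_j+a\,\mathbf 1[y_j<x]$. ∎

*Proof of Lemma 5.* The domain has three disjoint parts.

- The given space has mass $1/2$ and label $0$. Here $h_{y,\omega}$ predicts $1$ exactly on $E_y$.
- A uniform copy of $[0,1]$ has mass $1/4$ and label $0$. Here $h_{y,\omega}$ predicts $1$ on an interval of length $\frac12+4\theta+2c(y)\le1$.
- A uniform copy of $[D]$ has mass $1/4$. The label of point $i$ equals $\omega^\star_i$ with probability $\frac12+4\theta$, and $h_{y,\omega}$ predicts $\omega_i$.

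Let $g_0$ be the union of the last two parts. The error on the third part is $\frac12-4\theta+8\theta\operatorname{dist}(\omega,\omega^\star)$. This proves properties 1 and 2.

For property 3 we use Assouad's method [6, 22]. For $\theta\le1/64$, the KL divergence between Bernoulli variables with means $\frac12\pm4\theta$ is at most $160\theta^2$. If two choices of $\omega^\star$ differ in one coordinate, the divergence between their samples is at most $40n\theta^2/D\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$.

Draw $\omega^\star$ uniformly, and draw $\omega$ from the learner's output. Each coordinate is then wrong with probability at least $0.45$. Let $X\in[0,1]$ be the expected value of $\operatorname{dist}(\omega,\omega^\star)$ given the output and $\omega^\star$. We have $\mathbb EX\ge0.45$, so
$$\Pr[X\ge\tfrac14]\ge\frac{0.45-0.25}{0.75}>\frac14.$$
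The same bound holds for some fixed $\omega^\star$, and the waste equals $4\theta X$. ∎

*Proof of Theorem 9.* Let $m=\lceil\ell/16\rceil$. Then $m\le\ell$ and $m\alpha\le1/8$. We proceed in four steps.

1. *Parameters.* If $16m\mu\le1$, take $R=m$, $r=1$ and $B=\lfloor1/(8m\mu)\rfloor\ge2$. Otherwise take $B=2$ and $R=\lfloor1/(16\mu)\rfloor$, and let $r$ be the least odd integer that is at least $m/R$. In this second case $1\le R<m$, so $r\le3m/R$ and $r=\Theta(m\mu)$.

   In both cases $Rr\ge m$, $1/(8RB)\ge\mu$ and $r\le3m\le1/\alpha$. Hence $k=\lfloor1/(8\alpha\sqrt r)\rfloor\ge1$. With $N=B^k$,
   $$\ln N^m=mk\ln B=\Theta\Big(\frac m\alpha\cdot\frac{\ln B}{\sqrt r}\Big)=\Theta\Big(\frac m\alpha\ln\Big(1+\frac1{\sqrt{m\mu}}\Big)\Big)=\Theta(\Lambda).$$
   The third equality uses $1/(m\mu)\ge16$ in the first case and $1/(m\mu)<16$ in the second.

2. *The instance.* Apply Lemma 4 to counters $b=1,\dots,m$, with $a=\alpha$ and $\tau_b=\frac12-(m-b+1)\alpha$. Read $y$ as the integer $s(y)=\sum_by_bN^{b-1}$, which ranges from $0$ to $T=N^m-1$. Apply Lemma 5 with $\theta=\alpha/T$, $c(y)=\theta s(y)$ and $D=\lceil d/2\rceil$.

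   Every group has mass at least $\mu$. There are $N^m2^D$ classifiers and $1+m(N-1)\le N^m$ groups. The total dimension is therefore at most $D+2\log_2N^m$, which is at most $d$ when $C$ is large enough. The group $g_0$ always has loss at least $1/2$, and every other group has loss at most $1/2$.

3. *Waste creates an objection.* Let $h=h_{y,\omega}$ have waste at least $\theta$. If $L_{g_0}(h)\ge\frac12+\alpha$, then $(g_0,h_{0,\omega^\star})$ is an $\alpha$-objection, because all losses of $h_{0,\omega^\star}$ are at most $1/2$.

   Otherwise $s(y)<T$. Let $b$ be the smallest index with $y_b<N-1$. Obtain $y'$ by increasing $y_b$ by one and resetting all lower counters to zero, so that $s(y')=s(y)+1$. Put $h'=h_{y',\omega^\star}$ and $g=g_{b,y_b+1}$. In passing from $h$ to $h'$:
   - The loss of $g$ falls from $\tau_b+\alpha$ to $\tau_b$, which is the threshold.
   - No group of counter $b$ or of a higher counter is harmed.
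   - Every group of a lower counter ends with loss at most $\tau_{b-1}+\alpha=\tau_b$.
   - The group $g_0$ is not harmed, since its cost rises by $\theta$ and its waste falls by at least $\theta$.

   So $(g,h')$ is an $\alpha$-objection. The group $g$ may object, because
   $$M(h)-L_g(h)<(\tfrac12+\alpha)-(\tau_1+\alpha)=m\alpha\le\ell\alpha .$$

4. *The sample size.* By Lemma 5, a learner that succeeds with probability at least $3/4$ needs more than
   $$\frac{DT^2}{2000\alpha^2}\ge2DT^2\ge D(T+1)\ge\frac d2\,e^{c\Lambda}$$
   samples. ∎

*Proof of Corollary 2.* For $\ell=1$ and $\mu\le1/16$ we have $\Lambda=\Theta(\alpha^{-1}\ln(1/\mu))$. In the preceding proof $m=1$, so there are no lower counters. A model with waste at least $\theta$ then either has $M(h)\ge\inf M+\alpha$, or can be improved by $\alpha$ for one group without harming any. This gives the lower bound.

For the upper bound, run Algorithm 1 with $\ell=1$ and two changes. Make every group eligible, and replace $\max\{\hat L_{g'}(h),t\}$ by $\hat L_{g'}(h)$ in the definition of an objection. During the first $T^\star$ replacements, for all $i<s\le j$,
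$$\hat L_{g_s}(h_i)-\hat L_{g_s}(h_j)\ge\alpha/2-T^\star\eta\ge\alpha/4 .$$
The models thus form an $(\alpha/4)$-separated tree of height one. Lemma 3, with minimum mass $\mu/2$, shows that there are fewer than $T^\star$ replacements.

With the sample size of Corollary 1, all losses are estimated within $\eta/4$. A Pareto improvement by $\alpha$ on $\mathcal P$ would then be a modified $(\alpha/2,\eta/2)$-objection on $S$, so the output $h$ admits none. Finally, $M(h)\le\inf M+5\alpha/8+\eta/2<\inf M+\alpha$. ∎

*Proof of Theorem 10.* Let $m=\lceil\ell/32\rceil$, so that $2m\le\ell$ and $2m\alpha\le1/8$. Take $k=1$, $B=2$, $a=2\alpha$ and $R=\lfloor1/(16\mu)\rfloor$. Let $r$ be the largest odd integer that is at most $1/(256\alpha^2)$. Then $r/m\ge7/(128\alpha)$, so $W=\lfloor Rr/m\rfloor$ satisfies $W\ge3$ and $W=\Omega(1/(\alpha\mu))$.

Apply Lemma 4 to $mW$ one-bit counters $y_{b,i}$, for $b\in[m]$ and $i\in[W]$, with offsets $\tau_b=\frac12-2\alpha(m-b+1)$. Each bit has one group. Apply Lemma 5 with
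$$D=\lceil d/2\rceil,\qquad\theta=\frac{\alpha}{W^m},\qquad c(y)=2\theta\sum_{b,i}W^{b-1}y_{b,i}\le3\alpha .$$
All groups have mass at least $\mu$, and the total dimension is at most $D+2mW\le d$.

Let $h$ be a randomized classifier with waste at least $\theta$, and let $u_{b,i}$ be the mean of $y_{b,i}$ under $h$. The group of bit $(b,i)$ has loss $\tau_b+2\alpha(1-u_{b,i})$. If $L_{g_0}(h)\ge\frac12+\alpha$, then $g_0$ objects as before.

Otherwise the expected cost is below $\alpha$, so some $u_{m,i}$ is at most $1/2$. Let $b$ be the smallest index for which some $u_{b,i}\le1/2$. Increase this mean by $1/2$. If $b>1$, also set all the means in row $b-1$ to zero. Let $h'$ be a randomized classifier with these means and with $\omega=\omega^\star$.

The increase costs $\theta W^{b-1}$. If $b=1$, removing the waste pays for it. If $b>1$, every mean in row $b-1$ exceeded $1/2$, so resetting that row saves more than $\theta W^{b-1}$. In both cases $g_0$ is not harmed.

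The group of bit $(b,i)$ gains $\alpha$, and its threshold is at least $\tau_b$. The only groups harmed are those of row $b-1$, and they end with loss $\tau_{b-1}+2\alpha=\tau_b$. This is an $\alpha$-objection, and the objecting group is within $2m\alpha\le\ell\alpha$ of the largest loss.

By Lemma 5, a successful learner needs more than
$$\frac{DW^{2m}}{2000\alpha^2}\ge d\,W^{2m}=d\,\big(1/(\alpha\mu)\big)^{\Omega(\ell)}$$
samples. ∎
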